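# The Communication Complexity of Distributed PCA in the Row-Partition Model, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

The rows of a matrix with $d$ columns are split among $s\ge2$ machines that talk to a coordinator. Every machine must learn $(1+\varepsilon)$-approximate top-$k$ principal components in the Frobenius sense, where $k\le d/2$. Known protocols use $O(skd)+\mathrm{poly}(s,k,1/\varepsilon)$ words, and Huang, Lin, Zhang and Zhang (2021) asked for the right order of the second term. We show that, with no limit on the number of rounds, the randomized communication complexity is
$$\min\{sd^2,\ skd+(skd)^{4/5}(k/\varepsilon)^{2/5}\}$$
up to polylogarithmic factors. In particular, the additive term can be reduced from $\tilde O(\sqrt s\,k^2/\varepsilon^3)$ to $\tilde O(k^2/\varepsilon^2)$. It can be reduced no further when $s$ is below $1/\varepsilon^2$ by a polylogarithmic factor. The lower bound rests on an entropy-growth argument for testing positive definiteness. The matching algorithm builds a preconditioner from row samples of many sizes.

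**Keywords:** Distributed PCA, Low Rank Approximation, Communication Complexity, Entropy Power Inequality, Preconditioning

## 1. Introduction

Telling $s$ machines a $k$-dimensional subspace of $\mathbb R^d$ takes about $skd$ words. Boutsidis et al. (2016) showed that finding approximate principal components costs little more than announcing them: the extra cost is $\mathrm{poly}(s,k,1/\varepsilon)$. Huang et al. (2021) reduced this extra cost using their distributed covariance sketch. At high accuracy it still dominates, and they left its true order open.

We determine the complexity in all four parameters. For example, take two machines, $k=1$ and $\varepsilon=1/d$. The sketching protocols cost about $d^2$, Krylov methods cost about $d^{4/3}$, and the known lower bound is about $d$. The answer is $\tilde\Theta(d^{6/5})$.

**Distributed model.** Machine $i$ holds a block $A^{(i)}$ of the rows of $A\in\mathbb R^{n\times d}$ and has a private channel to a coordinator. Its messages depend only on its input, the public coins and the history of that channel. The cost is the worst-case total number of bits sent. Rounds and local computation are free.

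### 1.1 Preliminaries and Notation

We write $\|\cdot\|$ for the spectral or Euclidean norm, and $\mu_i(\cdot)$ for the $i$-th *smallest* eigenvalue. Let $\mathrm{sym}(X)=(X+X^T)/2$. Symmetric $r\times r$ matrices, with the Frobenius inner product, form a Euclidean space of dimension $N=r(r+1)/2$. "Gaussian" means standard Gaussian unless a variance is given. The singular values of a Gaussian $a\times b$ matrix, $a\ge b$, lie in $\sqrt a\pm(\sqrt b+t)$ with probability at least $1-2e^{-t^2/2}$. Tildes hide powers of $\log(nsd/\varepsilon)$.

Let $h$ denote differential entropy and $I$ mutual information. Let $\mathsf D(U\mid W)$ be the expected KL divergence of the conditional law of $U$ from the Gaussian law. It obeys the chain rule and can only grow under further conditioning. For $U\in\mathbb R^p$ and $0<\beta\le1$,
$$\tfrac p2\log(2\pi e)-\beta p-\tfrac2\beta\,\mathsf D(U\mid W)\ \le\ h(U\mid W)\ \le\ \tfrac p2\log\big(2\pi e\,\mathbb E\|U\|^2/p\big).\tag{1}$$
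The upper bound is standard. For the lower bound, write $h=\frac p2\log2\pi+\frac12\mathbb E\|U\|^2-\mathsf D$ and apply the Donsker–Varadhan inequality $\mathbb Ef\le\mathsf D+\log\mathbb E_{\rm Gauss}e^f$ to $f=-\beta\|U\|^2/2$.

We also use the *entropy power inequality*: if $U,U'\in\mathbb R^p$ are i.i.d., then $h(U-U')\ge h(U)+\frac p2\log2$ (see Dembo et al., 1991).

### 1.2 Problem Definitions

Let $\mathrm{OPT}=\|A-[A]_k\|_F^2$, where $[A]_k$ is a best rank-$k$ approximation of $A$.

**Definition 1** *A protocol solves distributed PCA if, with probability at least $2/3$, all machines output the same orthonormal $V\in\mathbb R^{d\times k}$ with $\|A-AVV^T\|_F^2\le(1+\varepsilon)\mathrm{OPT}$. The entries of $A$ are integers bounded by a fixed, sufficiently large power of $nsd/\varepsilon$.*

### 1.3 Previous Results

Table 1 lists the earlier bounds. Boutsidis et al. (2016) also record an $\Omega(1/\varepsilon^2)$ lower bound when the dimension is unrestricted. We know of no earlier randomized lower bound for Definition 1 that exceeds $skd$ by more than logarithmic factors.

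| Source | Communication |
|---|---|
| Boutsidis et al. (2016) | $\tilde O(skd+sk^2/\varepsilon^4)$ and $\Omega(skd)$ |
| Huang et al. (2021) | $\tilde O\big(skd+\frac{\sqrt s\,k}{\varepsilon}\min\{d,k/\varepsilon^2\}\big)$ |
| Simulating Bakshi et al. (2022) | $\tilde O(skd/\varepsilon^{1/3})$ real numbers |
| Ghadiri et al. (2024) | $\tilde O(skd+kd/\varepsilon^2)$ |
| **New** | $\tilde\Theta\big(\min\{sd^2,\ skd+(skd)^{4/5}(k/\varepsilon)^{2/5}\}\big)$ |

Table 1: Communication for distributed PCA, in bits unless stated otherwise.

### 1.4 Our Contributions

**Theorem 2** *Let $s\ge2$, $1\le k\le d/2$, $0<\varepsilon<1$ and $n\ge sd$. The randomized communication complexity of distributed PCA is*
$$\tilde\Theta\Big(\min\big\{sd^2,\ skd+(skd)^{4/5}(k/\varepsilon)^{2/5}\big\}\Big).$$

The lower bound is proved in Sections 2 and 3, and the upper bound in Sections 4 and 5. Unlike the algorithm of Huang et al. (2021), ours uses many rounds and is not a streaming algorithm. We have not optimized the logarithmic factors.

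**Corollary 3** *Distributed PCA can be solved with $\tilde O(skd+k^2/\varepsilon^2)$ bits. Conversely, suppose $\tilde O(skd+f(s,k,\varepsilon))$ bits suffice for all $d$. Then, for some constant $C$, we have $f=\tilde\Omega(k^2/\varepsilon^2)$ whenever $2\le s\le\varepsilon^{-2}/\log^C(sk/\varepsilon)$.*

**Proof** The new term is the weighted geometric mean $(skd)^{4/5}(k^2/\varepsilon^2)^{1/5}$, which gives the first statement. For the second, let $t$ be a large power of $\log(sk/\varepsilon)$, and take $d=\lfloor k/(s\varepsilon^2t^5)\rfloor$ and $n=sd$. The hypothesis on $s$ gives $d\ge kt$. Theorem 2 then gives the lower bound $\tilde\Omega(t\cdot skd)=\tilde\Omega(k^2/(\varepsilon^2t^4))$, which the term $\tilde O(skd)$ cannot cover. ■

Some restriction on $s$ is necessary, since $k^2/\varepsilon^2\le skd$ once $s\ge1/\varepsilon^2$.

### 1.5 Other Related Work

The smallest eigenvalues of a Wishart matrix were used for matrix-vector query lower bounds by Braverman et al. (2020). Bakshi et al. (2022) and Zhang et al. (2026) carried this over to low-rank approximation. We use the same ensemble, but their proofs condition on exact queries and do not apply to arbitrary messages.

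We hide the Wishart matrix in inner products of long random vectors, as in the Gap-Hamming problem (Chakrabarti and Regev, 2012). Exposing the two parties' inputs in opposite orders is an idea from the work of Rao and Yehudayoff (2022) on its exact version. Lemma 5 below is close in spirit to the correlation bounds of Hadar et al. (2019).

Our algorithm borrows one-vector-at-a-time deflation (Allen-Zhu and Li, 2016), preconditioned shift-and-invert (Garber et al., 2017), and the telescoping sums of multilevel Monte Carlo (Giles, 2008). Sketches for eigenvalue estimation were studied by Swartworth and Woodruff (2023).

## 2. A Lower Bound for Testing Positive Definiteness

In this section the coordinator also has an input. Let $\ell$ be a sufficiently large integer, and let
$$\beta=\ell^{-2},\qquad L=\ell^5,\qquad\tau=2^{-\ell/2},\qquad\ell^6\le r\le2^{\ell/4},\qquad m\ge\ell^{16}r.$$

### 2.1 The Hard Distribution

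A *cell* is a pair $c=(j,l)$ with $1\le j\le L$ and $0\le l<\ell$. The cells with first index $j$ form *block* $j$. Each cell has independent Gaussian $m\times r$ matrices $Y_c$ and $X_c=(X_c^1,\dots,X_c^g)$. The coordinator holds every $Y_c$. There are two cases:

- **(a)** $g=1$, and one machine holds every $X_c$.
- **(b)** The $g\ell^6$ matrices $X_c^a$ are held by distinct machines.

Let $U_c=\mathrm{sym}(\sum_aX_c^{aT}Y_c)/\sqrt{gm}$, so that $\mathbb E\|U_c\|_F^2=N$. Let $\Phi_c$ be any symmetric-matrix-valued function of $(X_c,Y_c)$ with
$$\mathbb E\Phi_c=0,\qquad\|\Phi_c\|_F\le2^\ell,\qquad\mathbb E\|\Phi_c-U_c\|_F^2\le\beta^2N.\tag{2}$$
Independently draw Gaussian symmetric matrices $Z_1,\dots,Z_{L+1}$ and a Gaussian $(r+1)\times r$ matrix $\Gamma$. No party sees them. Put
$$G_j=\sum_{l<\ell}2^{-l}\Phi_{j,l}+2^{-\ell}Z_j,\qquad G_{L+1}=2^{-\ell}Z_{L+1},\qquad H_0=\frac\beta{\sqrt r}\Gamma^T\Gamma.$$
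The coordinator also receives $B=H_0-\sum_{j\le L+1}G_j$. The matrix to be tested is
$$H=B+\sum_{c=(j,l)}2^{-l}\Phi_c=H_0-2^{-\ell}\sum_jZ_j.$$

The Wishart matrix $\Gamma^T\Gamma$ has density $c_re^{-\mathrm{tr}(\cdot)/2}$ on the positive definite cone, with $c_r\le1$. Consequently
$$h(H_0)\ge-O(N\ell),\qquad\mathbb E\|H_0\|_F^2=O(\beta^2N),\qquad\Pr[\mu_1(\Gamma^T\Gamma)>x]=e^{-rx/2}.\tag{3}$$
The last identity follows by translating the cone by $xI$.

**Theorem 4** *In either case, suppose a protocol rejects with probability at most $\beta$, and $\Pr[\text{accept and }\mu_1(H)<\tau]\le7^{-L}$. Then it communicates more than $\beta^3gmr$ bits.*

**Main idea.** Given acceptance, $H_0$ stays away from the boundary of the cone, so the tiny term $G_{L+1}$ can be resampled without changing the joint distribution. We extend this resampling to one more block at a time. Each extension multiplies the error by at most 6. If communication is low, each also adds $\Omega(N)$ to the entropy of the displacement, on average. After $L$ blocks, the displacement has more entropy than the size of $H_0$ allows.

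### 2.2 The Rectangle Property and Two Entropy Inequalities

Suppose a protocol as in Theorem 4 uses at most $\beta^3gmr$ bits. Fix its coins so that both error probabilities at most triple. Let $\Pi$ be the transcript, including the verdict, and let $\Pi_a$ be its part on the channel of machine $a$.

The indicator of $\Pi=\pi$ is a product of a function of $(Y,B)$ and one factor per machine. The factor of machine $a$ depends only on its input and $\pi_a$. Let $\nu_\pi$ be the product measure obtained by conditioning each machine's Gaussian input on its factor being 1.

By (1) and (3), $I(X,Z;Y,B)=h(B\mid Y)-h(H_0)=O(N\ell)$. Given $(Y,B)$, the transcript is a function of $X$, and the Gaussian law conditioned on $\Pi=\pi$ is $\nu_\pi$. The chain rule, followed by averaging over $B$, gives
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X,Z\mid Y,\Pi)\,\big\|\,\nu_\Pi\otimes\mathrm{Gauss}\big)=O(N\ell).\tag{4}$$

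**For the rest of this section we condition on acceptance.** This multiplies densities by at most $1+O(\beta)$, so (4) still holds. Also, $\mathsf D(X,Y,Z\mid\Pi_a)$ is at most 1 plus the Shannon entropy of $\Pi_a$. Hence, for the $g$ machines of any cell,
$$\frac1g\sum_a\mathsf D(X,Y,Z\mid\Pi_a)=O(\beta^3mr).\tag{5}$$

Write $X_j,Y_j$ for the matrices of block $j$, and define
$$J_j=\mathsf D(Z_j\mid X,Y,Z_{>j},\Pi)+\begin{cases}I(X,Z;Y_j\mid Y_{>j},\Pi)&\text{in case (a)},\\ \mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_j\mid X_{>j},Y,Z,\Pi)\,\|\,\nu_\Pi\big)&\text{in case (b)},\end{cases}$$
where $\nu_\Pi$ stands for the relevant marginal. By (4) and the chain rule,
$$\sum_{j\le L}J_j=O(N\ell).\tag{6}$$

Let $h_*=\frac N2\log(2\pi e)$. The next two lemmas are proved in the appendices.

**Lemma 5** *Let $X,Y\in\mathbb R^{m\times r}$ have joint density at most $1+O(\beta)$ times the Gaussian density. Let $R,W$ be random variables such that $Y$ is a function of $R$. Then*
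$$h\Big(\frac{\mathrm{sym}(X^TY)}{\sqrt m}\,\Big|\,R,W\Big)\ge h_*-O\Big(\beta N+\frac{I(X;R\mid W)}\beta+\frac r{\beta^2m}\big[\mathsf D(X\mid W)+\mathsf D(Y\mid X,W)\big]\Big).$$

**Lemma 6** *Let $U^1,\dots,U^g\in\mathbb R^N$ have finite entropies and second moments, and total correlation $\mathrm{TC}=\sum_ah(U^a)-h(U^1,\dots,U^g)$. Then*
$$h\Big(g^{-1/2}\sum_aU^a\Big)\ge\frac1g\sum_ah(U^a)-\mathrm{TC}/\beta-\beta N.$$

### 2.3 Proof of the Lower Bound

For $j\le L+1$, let
$$S_j=\sum_{i\ge j}G_i,\qquad R_j=(B,Y,X_{<j},Z_{<j}),\qquad O_j=\begin{cases}(X_{<j},Y_{\ge j})&\text{in case (a)},\\ Y&\text{in case (b)}.\end{cases}$$
We define *labels* $T_L,\dots,T_1$ in that order. Write
$$\mathcal F_j=(\Pi,O_j,T_j,\dots,T_L),\qquad\mathcal G_j=(\Pi,O_j,T_{j+1},\dots,T_L).$$
Using fresh randomness, draw $\tilde S_j$ from the conditional law of $S_j$ given $\mathcal F_j$, and set $T_{j-1}=G_{j-1}+\tilde S_j$. The *displacement* is
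$$\Delta_j=S_j-\tilde S_j=S_{j-1}-T_{j-1}.$$
By construction:

> (∗) The tuple $(T_{\ge j},S_j,\tilde S_j)$ is generated from $(\Pi,O_j,X_{\ge j},Z_{\ge j})$ and fresh randomness.

**Claim 1** *$\mathbb E\|\Delta_j\|_F^2=O(\beta^2N)$ for every $j$.*

**Proof** Let $\eta_j$ be the total variation distance between the laws of $(\mathcal F_j,R_j,S_j)$ and $(\mathcal F_j,R_j,\tilde S_j)$. If replacing $S_j$ by a draw from *some* kernel depending only on $\mathcal F_j$ moves the first law by at most $\eta$, then $\eta_j\le2\eta$ by the triangle inequality.

*Base case.* Given $R_{L+1}$, the density of $Z_{L+1}$ at $z$ is proportional to
$$\exp\Big(-\tfrac12\|z\|_F^2-\tfrac{2^{-\ell}\sqrt r}{2\beta}\,\mathrm{tr}\,z\Big)\cdot\mathbf 1\Big[H+2^{-\ell}\Big(z+\sum_{i\le L}Z_i\Big)\succ0\Big].$$
The first factor is a fixed shifted Gaussian whose mean has spectral norm at most 1. Suppose $\mu_1(H)\ge\tau$ and $\|Z_i\|\le3\sqrt r$ for all $i\le L$. Then the indicator removes only $O(e^{-r/2})$ of its mass. Thus $\eta_{L+1}=O(7^{-L}+Le^{-r/2})=O(7^{-L})$.

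*A Markov property.* Given $\Pi$, the density of $(X,Y,Z,B)$ is a product of factors for the individual parties, factors for the $Z_i$, and the density of $H_0$ at $B+\sum_{i<j}G_i+S_j$. In both cases, therefore, the law of $R_j$ given $(\Pi,O_j,X_{\ge j},Z_{\ge j})$ depends only on $(\Pi,O_j,S_j)$. By (∗), the law of $T_j$ given $(R_j,\mathcal G_j,S_j)$ is a kernel $\kappa(\mathcal G_j,S_j)$.

*Induction.* Put $u=(\mathcal G_j,R_j)$ and $\eta=\eta_{j+1}$, and write $\approx_\eta$ for closeness in total variation. Both $u$ and $G_j$ are functions of $(\mathcal F_{j+1},R_{j+1})$. So $(u,S_j,T_j)\approx_\eta(u,T_j',T_j)$, where $T_j'$ uses a second independent draw of $\tilde S_{j+1}$. The latter law is symmetric in its last two entries. Hence
$$(u,T_j,S_j)\approx_{2\eta}(u,S_j,T_j)\overset{d}=(u,S_j,\kappa(\mathcal G_j,S_j))\approx_\eta(u,T_j,\kappa(\mathcal G_j,T_j)).$$
The last kernel depends only on $\mathcal F_j$. So $\eta_j\le6\eta_{j+1}$, and every $\eta_j$ is $O((6/7)^L)$.

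Since $H_0-S_j$ is a function of $R_j$, the law of $H_0-\Delta_j$ is $\eta_j$-close to that of $H_0$. All fourth moments involved are $2^{O(\ell)}$ by (2). A maximal coupling and Cauchy–Schwarz give
$$\mathbb E\|H_0-\Delta_j\|_F^2\le\mathbb E\|H_0\|_F^2+2^{O(\ell)}\sqrt{\eta_j}.$$
The claim follows from (3). ■

Let $h_j=h(S_j\mid\mathcal F_j)$. In the next two claims, fix $j\le L$ and **assume $h_i\ge-LN$ for all $i>j$**.

Put $\Lambda=(T_{>j},S_{j+1},\tilde S_{j+1})$ and $\Xi=(\Pi,O_j,\Lambda)$. Treat $Z_j$ as an extra cell by setting $X_{j,\ell}=U_{j,\ell}=\Phi_{j,\ell}=Z_j$. For $c=(j,l)$ with $0\le l\le\ell$, let $W_c$ consist of $\Xi$ and all $X_{j,l'}$ with $l'\ne l$.

**Claim 2** *$h(U_c\mid W_c)\ge h_*-O(\beta N+J_j/\beta)$.*

**Proof** For $l=\ell$, (∗) gives $\mathsf D(Z_j\mid W_c)\le J_j$, and (1) applies. Now let $l<\ell$.

*Case (a).* Let $W$ be $W_c$ with $Y_c$ removed. We apply Lemma 5 with $R=Y_c$. By (∗), $\Lambda$ is generated from $(\Pi,X,Y_{>j},Z_{>j})$, without using $Y_j$. Data processing and (5) give
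$$I(X_c;Y_c\mid W)\le J_j,\qquad\mathsf D(Y_c\mid X_c,W)=O(\beta^3mr).$$

Let $W^0$ be $W$ with $\Lambda$ removed. Then $\mathsf D(X_c\mid W)\le O(\beta^3mr)+I(X_c;\Lambda\mid W^0)$. To bound the last term, note first that $h(\Lambda)\le O(LN\log L)$ by (1). Exposing $T_L,\dots,T_{j+1}$ in order gives
$$h(\Lambda\mid\Pi,X_{\le j},Y_{>j})\ge\sum_{i=j+1}^Lh_{i+1}+2h_{j+1}\ge-O(L^2N).$$
Conditioning further on $(Y_j,Z_j)$ lowers this entropy by at most $I(X,Z_{>j};Y_j,Z_j\mid\Pi,Y_{>j})\le J_j$. Therefore $I(X_c;\Lambda\mid W^0)=O(L^2N)$. Since $rL^2/(\beta^2m)\le\beta$, Lemma 5 gives the claim.

*Case (b).* By (∗), it suffices to condition instead on the tuple $R$ consisting of $\Pi,Y,Z,X_{>j}$ and the other cells of block $j$. The chain rule gives $\mathbb E\,\mathrm{KL}(\mathrm{law}(X_c\mid R)\,\|\,\nu_\Pi)\le J_j$. The measure $\nu_\Pi$ is a product whose $a$-th factor depends only on $\Pi_a$. It follows that
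$$\mathrm{TC}(X_c^1,\dots,X_c^g\mid R)+\sum_aI(X_c^a;R\mid\Pi_a)\le J_j.$$
Apply Lemma 5 to each $U^a=\mathrm{sym}(X_c^{aT}Y_c)/\sqrt m$ with $W=\Pi_a$, and average using (5). Then apply Lemma 6 conditionally on $R$. Passing from the $X_c^a$ to the $U^a$ cannot increase total correlation, so the claim follows. ■

The difference $\Phi_c-U_c$ is small, but it could still destroy entropy at fine scales. The weights $2^{-l}$ prevent this, because each cell supplies the entropy at its own scale.

**Claim 3** *$h(G_j\mid\Xi)\ge h_*-O(\ell\beta N+\ell J_j/\beta)$.*

**Proof** Let $\xi$ be an independent Gaussian symmetric matrix with variance $\beta$ per coordinate. By (1) and (2),
$$h(\Phi_c+\xi\mid W_c)\le h_*+O(\beta N).\tag{7}$$
Put $\zeta=\Phi_c-U_c+\xi/2$. Then $I(U_c;\zeta\mid W_c)\le h(\zeta)-h(\xi/2)=O(\beta N)$. By Claim 2,
$$h(\Phi_c+\xi/2\mid W_c)\ge h(U_c\mid\zeta,W_c)\ge h_*-O(\beta N+J_j/\beta).\tag{8}$$

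Set $\xi_l=2^{-l}\xi$ for $l\le\ell$, and $\xi_{\ell+1}=0$. The difference
$$h(G_j+\xi_l\mid\Xi)-h(G_j+\xi_{l+1}\mid\Xi)$$
is the mutual information between an independent Gaussian increment and the sum containing it. As the increment is independent of $W_{j,l}$, replacing $\Xi$ by $W_{j,l}$ can only increase this difference. That conditioning fixes $G_j-2^{-l}\Phi_{j,l}$. So the difference is $O(\beta N+J_j/\beta)$ by (7) and (8), with Claim 2 in place of (8) when $l=\ell$.

Finally, (8) for $c=(j,0)$ gives $h(G_j+\xi_1\mid\Xi)\ge h_*-O(\beta N+J_j/\beta)$. Subtract the differences for $l=1,\dots,\ell$. ■

**Proof** (of Theorem 4) Since $S_j-T_j=\Delta_{j+1}$,
$$h_j=h(\Delta_{j+1}\mid\mathcal G_j)-h(T_j\mid\mathcal G_j)+h(T_j\mid\Delta_{j+1},\mathcal G_j).\tag{9}$$

*First term.* Given $\mathcal F_{j+1}$, the variables $S_{j+1}$ and $\tilde S_{j+1}$ are i.i.d. The entropy power inequality gives $h(\Delta_{j+1}\mid\mathcal F_{j+1})\ge h_{j+1}+\frac N2\log2$. In case (b), $\mathcal G_j=\mathcal F_{j+1}$. In case (a), $\mathcal G_j$ is a function of $(\mathcal F_{j+1},Y_j)$, and $I(\Delta_{j+1};Y_j\mid\mathcal F_{j+1})\le J_j$ by (∗). So the first term is at least $h_{j+1}+\frac N2\log2-J_j$.

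*Second term.* With $T_{L+1}=0$, write $T_j-T_{j+1}=G_j+(\tilde S_{j+1}-T_{j+1})$. The bracket has the law of $\Delta_{j+2}$, or of $G_{L+1}$ if $j=L$. Before conditioning on acceptance, the summands of $G_j$ are independent and centered. Hence $\mathbb E\|G_j\|_F^2\le(4/3+O(\beta))N$. By Claim 1, $\mathbb E\|T_j-T_{j+1}\|_F^2\le3N/2$, so $h(T_j\mid\mathcal G_j)\le h_*+\frac N2\log\frac32$.

*Third term.* This is at least $h(G_j\mid\Xi)$, which Claim 3 bounds.

Since $\frac12\log\frac43>\frac18$ and $\ell\beta=1/\ell$, equation (9) yields
$$h_j\ge h_{j+1}+N/8-O(\ell^3J_j).$$
By (1) and (4), $h_{L+1}\ge-O(N\ell)$. Summing with (6) gives
$$h_j\ge(L+1-j)N/8-O(\ell^4N).$$
This maintains the assumption $h_j\ge-LN$ in a downward induction. It also gives $h_1>0$, because $L=\ell^5$. But $h_1\le h(\Delta_2)<0$ by Claim 1 and (1), a contradiction. ■

## 3. Lower Bound for Distributed PCA

Let $\ell=\lceil C_0\log(sd/\varepsilon)\rceil$ and $w=\ell^{C_1}$, for large constants $C_0$ and $C_1$. Put
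$$r^*=\min\Big\{d,\Big(\frac{k^6}{sd\varepsilon^2}\Big)^{1/5}\Big\},\quad r=\Big\lfloor\frac{r^*}{w^2}\Big\rfloor,\quad m=\Big\lfloor\frac d{2\ell^6}\Big\rfloor,\quad g=\max\Big\{1,\Big\lfloor\frac{s-1}{\ell^6}\Big\rfloor\Big\}.$$
The bound to be proved is $\tilde\Omega(skd+sdr^*)$.

The term $\Omega(skd)$ is known and easy. If one machine holds $[I_k,\ X]$ with $X$ a random sign matrix, every other machine must learn $X$. We may therefore assume $r\ge wk$, and then the parameter conditions of Section 2 hold.

Merge machine 1 with the coordinator. Use case (b) if $s>\ell^6$, and case (a) otherwise. The bound in Theorem 4 is then at least $sdr/\ell^{19}$. Below, exponents in $\ell^{O(1)}$ do not depend on $C_1$.

### 3.1 The Input Matrix

Reserve $r$ common coordinates of $\mathbb R^d$, and $m$ further coordinates for each cell. Let $\hat X$ denote $X/\sqrt m$ with its singular values truncated at 3. Put $\theta=\ell^{-3}$ and $\omega_c=2^{-l}/(20L)$.

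For each cell $c$, the coordinator and the holder of $X_c^a$ create, respectively, the rows
$$\big[\sqrt{\omega_c}\,I_r,\ \theta\hat Y_c^T\big]\qquad\text{and}\qquad g^{-1/2}\big[\sqrt{\omega_c}\,I_r,\ -\theta^2\hat X_c^{aT}\big].$$
These are supported on the common coordinates and those of $c$. Define
$$F_c=\theta\hat Y_c-\frac{\theta^2}g\sum_a\hat X_c^a,\qquad E_c=\theta^2\hat Y_c\hat Y_c^T+\frac{\theta^4}g\sum_a\hat X_c^a\hat X_c^{aT},$$
$$\Psi_c=F_c^T(I-E_c)^{-1}F_c,\qquad\Phi_c=\frac{\sqrt{gm}}{2\theta^3}\big(\mathbb E[\Psi_c\mid Y_c]-\Psi_c\big).$$

**Lemma 7** *These matrices $\Phi_c$ satisfy (2).*

**Proof** The first two conditions are immediate. Drop the index $c$, and put $\Psi'=\Psi+\frac{2\theta^3}g\sum_a\mathrm{sym}(\hat X^{aT}\hat Y)$. With $P=(I-E)^{-1}F=\theta\hat Y+O(\theta^2)$, we have
$$d\Psi=2\,\mathrm{sym}(dF^TP)+P^T(dE)P.$$
Varying one $\hat X^a$ therefore gives $\|d\Psi'\|=O(\theta^4/g)\|d\hat X^a\|$.

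Truncation is the Frobenius projection onto a symmetric convex set, so it is odd and 1-Lipschitz. Each entry of $\Psi'$ is thus an $O(\theta^4/\sqrt{gm})$-Lipschitz function of $(X^1,\dots,X^g)$. By the Gaussian Poincaré inequality, its variance given $Y$ is $O(\theta^8/(gm))$. Hence
$$\mathbb E\Big\|\Phi-\sqrt{m/g}\sum_a\mathrm{sym}(\hat X^{aT}\hat Y)\Big\|_F^2=O(\theta^2N).$$
The subtracted matrix differs from $U$ by a normalized sum of terms that are independent and centered given $Y$. Each term vanishes except with probability $O(e^{-m/2})$, so this difference has negligible second moment. Finally, $\theta^2=\beta^2/\ell^2$. ■

Let $\rho=\theta^3/(10L\sqrt{gm})$. The coordinator adds $r$ rows on the common coordinates, with covariance
$$D=I-\rho B-\sum_c\omega_c\big(2I+\mathbb E[\Psi_c\mid Y_c]\big)=I-\rho H-\sum_c\omega_c(2I+\Psi_c).$$
It rejects if $D$ is not positive semidefinite.

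Let $M=A^TA$ be the covariance of all these rows, of which there are at most $sd$. Let $F$ and $E$ be its lower-left and lower-right blocks. Both have norm $O(\theta)$. The choice of $D$ gives
$$I-M=K^T\begin{pmatrix}\rho H&0\\0&I-E\end{pmatrix}K,\qquad K=\begin{pmatrix}I&0\\-(I-E)^{-1}F&I\end{pmatrix}.\tag{10}$$

We use a theorem of Szarek (1991). For $i\le r/2$, the $i$-th smallest singular value of a Gaussian $r\times r$ matrix is $\Omega(i/\sqrt r)$, except with probability $O(e^{-\Omega(i^2)})$. Let $\mathcal E$ be the event that
$$\|H-H_0\|\le\tau,\qquad\|\Gamma\|\le4\sqrt r,\qquad\mu_i(\Gamma^T\Gamma)=\Omega(i^2/r)\quad\text{for all }L\le i\le r/2.$$
It fails with probability at most $7^{-L}/2$. Put $\alpha=17\rho\beta\sqrt r\le1/10$. On $\mathcal E$ we have $\|\rho H\|\le\alpha$, $D\succeq0$ and $\mathrm{tr}\,M=O(r)$. Define
$$Q=(I-M)(I-M+\alpha I)^{-1},\qquad\tau_1=\beta^2/r^2.$$

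A *product* means multiplying a vector chosen by the coordinator by $M$. It costs $\ell^{O(1)}sd$ bits. Rounding is treated in Section 5.

**Lemma 8** *For an absolute constant $0<c_0\le1$, the following hold on $\mathcal E$.*

1. *$-\tau I\preceq Q\preceq I$, and $\mu_1(H)<\tau$ implies $\mu_1(Q)\le\tau$.*
2. *$\mu_i(Q)\ge a_i:=c_0i^2/r^2$ for $L\le i\le r/2$.*
3. *$Q$ can be applied to a vector with $\ell^{O(1)}$ products.*

*Moreover, $\Pr[\mathcal E\text{ and }\mu_1(Q)\ge\tau_1]\ge1-\beta$.*

**Proof** Since $\|K-I\|=O(\theta)$, (10) and the Courant–Fischer theorem show that $\mu_i(I-M)$ is $\rho\mu_i(H)$ times a factor in $[1/2,2]$, for $i\le r$. So $\mu_i(Q)$ is $\mu_i(H)/(\beta\sqrt r)$ times a positive factor of order 1. Items 1 and 2 follow, and (3) gives the probability bound.

For item 3, $I-M+\alpha I$ is spectrally within constant factors of $K^T\mathrm{diag}(\alpha I_r,I)K$. The inverse of this matrix can be applied through the Neumann series for $(I-E)^{-1}$. Use it as a preconditioner in Richardson iteration. ■

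### 3.2 The Test

Round the rows to multiples of $\varepsilon/\mathrm{poly}(sd)$, scale them to integers, and run the PCA protocol. Assume $\mathcal E$ holds. Let $u_i$ be the eigenvectors of $I-M$, in increasing order of eigenvalue, and let $p_i=\|V^Tu_i\|^2$. Since $\sum_ip_i=k$, the *excess* of $V$ for $Q$ is
$$\mathrm{exc}:=\mathrm{tr}(V^TQV)-\sum_{i\le k}\mu_i=\sum_{i\le k}(1-p_i)(\mu_k-\mu_i)+\sum_{i>k}p_i(\mu_i-\mu_k),\tag{11}$$
where $\mu_i=\mu_i(Q)$.

The same identity holds for $I-M$, whose excess is $O(\varepsilon r)$ if the protocol succeeds. The map $x\mapsto x/(x+\alpha)$ is increasing and $O(1/\alpha)$-Lipschitz on the spectrum. So success implies
$$\mathrm{exc}=O(\varepsilon r/\alpha)\le\ell^{O(1)}\varepsilon\sqrt{rsd}\le\frac{k^3}{w^4r^2}.\tag{12}$$
The last step uses the choice of $r$, and it is the source of the exponent $1/5$.

For large $k$, the output may still miss a few of the lowest eigenvectors of $Q$. The next lemma recovers them cheaply.

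**Lemma 9** *On $\mathcal E$, given any orthonormal $V\in\mathbb R^{d\times k}$, the coordinator can compute a number $\hat\mu$ with $\ell^{O(1)}(k+r/w)$ products such that:*

1. *If $\mu_1(Q)\ge\tau_1$, then $\hat\mu\ge\tau_1$.*
2. *If $\mu_1(Q)\le\tau$ and (12) holds, then $\hat\mu\le\tau_1/2$ with probability at least $0.99$.*

**Proof** If $k\le wL$, return $\mu_1(V^TQV)$. By interlacing it lies in $[\mu_1(Q),\mu_1(Q)+\mathrm{exc}]$, and (12) gives $\mathrm{exc}\le\tau_1/4$.

Otherwise put $b=\lceil k/w\rceil\ge L$, and define
$$Q_b=Q+a_bI,\qquad P=I+V(V^TQ_bV)^{-1}V^T,\qquad Q'=P^{1/2}QP^{1/2}.$$
The coordinator computes $P$ with $k$ applications of $Q$. We have $I\preceq P\preceq3Q_b^{-1}$. So $Q'\preceq3I$, and $\mu_1(Q')$ is $\mu_1(Q)$ times a factor in $[1,6/a_b]$.

We claim that (12) implies $\mu_{2b+1}(Q')\ge a_k/10$. Let $\mathcal L$ be the span of the eigenvectors of $Q$ with eigenvalue below $a_k/2$. By (11) and (12),
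$$\sum_{u_i\in\mathcal L}(1-p_i)\le2\,\mathrm{exc}/a_k\le b\,a_b/a_k.$$
So the restriction of $I-VV^T$ to $\mathcal L$ has at most $b$ squared singular values above $a_b/a_k$. Consider $x=x_0+x_1$ with $x_1\perp\mathcal L$, where $x_0\in\mathcal L$ is orthogonal to those singular vectors and to $u_1,\dots,u_b$. Such $x$ form a subspace of codimension at most $2b$. With $v=VV^Tx_0$,
$$\|x_0-v\|^2\le\frac{x_0^TQx_0}{a_k},\qquad\|x_1\|^2\le\frac{2x_1^TQx_1}{a_k},\qquad x_0^TQ_bx_0\le2x_0^TQx_0.$$
Now $x^TP^{-1}x$ is the minimum of $\|x-y\|^2+y^TQ_by$ over $y$ in the span of $V$. Taking $y=v$ gives
$$x^TP^{-1}x\le2\|x_1\|^2+6\|x_0-v\|^2+2x_0^TQ_bx_0\le10\,x^TQx/a_k,$$
which proves the claim.

Let $f$ be a Chebyshev polynomial for $[a_k/10,3]$, scaled so that $f(0)=1$. Degree $O(\ell r/k)$ suffices for $|f|\le\tau$ on that interval. Draw a Gaussian $d\times4b$ matrix $\Omega$. Return the least Rayleigh quotient of $Q'$ on the column space of $f(Q')\Omega$. This takes $O(\ell r/w)$ applications of $Q$, and item 1 is immediate.

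For item 2, with probability at least $0.99$ we have $\|\Omega\|=O(\sqrt d)$, and the projection of $\Omega$ onto the lowest $2b$ eigenvectors of $Q'$ has all singular values at least 1. Then, for some $\|z\|\le1$, the vector $\Omega z$ equals the lowest eigenvector plus a vector of norm $O(\sqrt d)$ supported on eigenvalues in $[a_k/10,3]$. The filter shrinks the second part by a factor $\tau$. It multiplies the first part by $1\pm o(1)$, because $|\mu_1(Q')|=O(\tau r^2)$. Hence $\hat\mu=O(\tau r^2+\tau\sqrt d)\le\tau_1/2$. ■

**Proof** (of the lower bound in Theorem 2) Suppose PCA can be solved with $C$ bits. Run the protocol and Lemma 9 independently $O(L)$ times, and accept if every run gives $\hat\mu>3\tau_1/4$.

By Lemma 8, this test rejects with probability at most $\beta$. If $\mathcal E$ holds and $\mu_1(H)<\tau$, each run causes rejection with probability above $1/2$. So Theorem 4 applies, and
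$$O(L)\,C+\ell^{O(1)}sd(k+r/w)\ge sdr/\ell^{19}.$$
Since $k\le r/w$, the second term is less than half the right side when $C_1$ is large. Therefore $C=\tilde\Omega(sdr^*)$. ■

The reduction uses only the coordinator's copy of $V$. So when $r\ge wk$, the bound also holds if the coordinator alone must produce the answer.

## 4. A Matching Randomized Algorithm

We describe the algorithm in exact arithmetic. Here "poly" means $\mathrm{poly}(nsd/\varepsilon)$, and all accuracy parameters are at least $1/\mathrm{poly}$. We need the following standard consequence of Chebyshev acceleration. A version that tolerates rounding is proved in Section 5.

**Lemma 10** *Let $S\succeq0$ have norm between $1/\mathrm{poly}$ and $\mathrm{poly}$, and let $0<\gamma\le1/2$. With $\tilde O(\gamma^{-1/2})$ applications of $S$, one can find a unit vector whose component on eigenvalues below $(1-\gamma)\|S\|$ has norm at most $1/\mathrm{poly}$. The failure probability is $1/\mathrm{poly}$.*

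### 4.1 A Multilevel Preconditioner

Let $M$ be the covariance of the distributed rows, with $\|M\|\le1$ and $\mathrm{tr}\,M\le R_0$, where $1\le R_0\le d$.

**Main idea.** We write $M$ as a telescoping sum of sample covariances. Later terms involve more rows but have smaller norm, so their rows can be sketched more coarsely. Every level then costs the same.

**Lemma 11** *Let $0<\delta<1$. With $\tilde O(s+R_0^2/\delta^2)$ bits, and failure probability any fixed inverse polylogarithm, the parties can achieve the following.*

1. *They define $F\in\mathbb R^{d\times R}$ with $R=\tilde O(R_0)$, each column known to one machine, such that $E=M-FF^T$ has norm at most $1/10$.*
2. *The coordinator learns a continuous function of $z\ge1/2$ that approximates $F^T(zI-E)^{-1}F$ within $\delta$ in spectral norm.*

*Item 1 alone costs $\tilde O(s)$ bits.*

**Proof** *Sampling.* Sample rows with probability proportional to squared norm, and rescale them to squared norm $\mathrm{tr}\,M$. For $0\le l\le q$, let $M_l$ be the average of the outer products of $2^lR$ samples. The coordinator needs only the local traces to tell each machine how many rows to draw.

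Fix a small constant $\kappa$. We use matrix Bernstein (Tropp, 2012), and Markov's inequality with $\mathbb E\|M_l-M\|_F^2\le R_0^2/(2^lR)$. For a suitable $R=\tilde O(R_0)$ they give, for all $l$,
$$\|M_l-M\|\le\kappa2^{-l/2},\qquad\|M_l-M\|_F\le\kappa2^{-l/2}\sqrt R.$$
Write $M_0=FF^T$, where the columns of $F$ are the scaled samples. Then $\|F\|\le2$ and item 1 holds.

Put $\Delta_l=M_l-M_{l-1}$. Replace $E$ by $\sum_{l=1}^q\Delta_l$ and truncate the Neumann series. Up to error $O(2^{-q/2})$, the target becomes
$$\sum_{j=0}^qz^{-j-1}\sum_{l_1,\dots,l_j}F^T\Delta_{l_1}\cdots\Delta_{l_j}F.\tag{13}$$

*Sketching.* For $0\le p,l\le q$, let $S_{p,l}$ be independent public Gaussian matrices with $2^{q-l}R$ rows, scaled so that $\Sigma_{p,l}=S_{p,l}^TS_{p,l}$ has mean $I$. For each sample $y$ of level $l$, its owner sends $S_{p,l'}y$ for all $p$ and all $l'\ge l$. This is $O(q^22^qR^2)$ numbers in total.

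For a term of (13), let $l=\max_il_i$, with $l=0$ if $j=0$. From the messages, the coordinator can compute
$$F^T\Sigma_{0,l}\Delta_{l_1}\Sigma_{1,l}\cdots\Delta_{l_j}\Sigma_{j,l}F,$$
and it uses this in place of the term.

*Error.* By Koltchinskii and Lounici (2017), the empirical covariance of $u$ centered Gaussian samples with covariance $\Sigma$ has expected spectral error $O(\sqrt{\|\Sigma\|\,\mathrm{tr}\Sigma/u}+\mathrm{tr}\Sigma/u)$. Let $X,Y$ have spectral norm at most 1 and squared Frobenius norm at most $R$. Taking $\Sigma=[X,Y]^T[X,Y]$ gives
$$\mathbb E\|X^T(\Sigma_{p,l}-I)Y\|\le C\,2^{(l-q)/2}.$$
Expand each $\Sigma_{p,l}$ as $I+(\Sigma_{p,l}-I)$ and take expectations one sketch at a time. The product to the right of any sketch has $R$ columns and is independent of that sketch, so the bound applies at each step. The expected error of the term is at most
$$4(1+C)^{j+1}\,2^{(l-q)/2}\prod_{i=1}^j3\kappa2^{-l_i/2}.$$
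For $j\ge1$, we have $\sum_{l_1,\dots,l_j}2^{l/2}\prod_i2^{-l_i/2}\le jq3^{j-1}$. Also $z^{-j-1}\le2^{j+1}$. For small $\kappa$ the sum over $j$ converges, so the expected error, uniformly in $z$, is $O(q2^{-q/2})$. Choose $2^q=\tilde O(\delta^{-2})$ and apply Markov's inequality. ■

Multiplying by $F$, $F^T$ or $E$ costs $\tilde O(sd)$ bits, so we count these as products too. One preconditioner serves for many deflation steps.

**Lemma 12** *Assume the conclusions of Lemma 11 with $\delta\le0.01$. Let $V$ be orthonormal, and suppose the compression $M'$ of $M$ to $V^\perp$ has top eigenvalue $\nu\ge0.6$. After a one-time cost of $\tilde O(1)$ products per column of $V$, one can find a unit vector $v\perp V$ with $v^TMv\ge\nu-\epsilon'$ using $\tilde O(1+\sqrt{\delta/\epsilon'})$ products. The failure probability is $1/\mathrm{poly}$.*

**Proof** For $z\in[1/2,2]$, put $D=(zI-E)^{-1}$. The inverse of the compression of $zI-E$ to $V^\perp$ is
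$$D_z=D-DV(V^TDV)^{-1}V^TD.$$
For each column $y$ of $V$, compute $E^jy$ and $F^TE^jy$ for $j\le\tilde O(1)$. These determine the contribution of the correction term for every $z$. So the coordinator has an approximation $\hat C_z$ of $C_z=F^TD_zF$ within $\delta$, up to a negligible error.

We have $\|C_\nu\|=1$ and $\frac d{dz}C_z=-F^TD_z^2F$. The nonzero eigenvalues of $D_z$ lie in $[1/3,3]$, so $\log\|C_z\|$ decreases at a rate in $[1/3,3]$. The coordinator picks $z$ with $\|\hat C_z\|=1-3\delta$. Then $z-\nu$ is positive and of order $\delta$.

Since $\|(I-\hat C_z)^{-1}(C_z-\hat C_z)\|\le1/2$, iterative refinement solves systems in $I-C_z$ with $\tilde O(1)$ products. By the Woodbury identity, the same holds for applying
$$(zI-M')^{-1}=D_z+D_zF(I-C_z)^{-1}F^TD_z.$$
Use Lemma 10 on this operator with $\gamma=\Theta(\min\{1,\epsilon'/\delta\})$. ■

### 4.2 Our Algorithm

By Section 5, we may assume that $1/2\le\mathrm{OPT}\le1$, and that the top $k+1$ eigenvalues of $A^TA$ lie between $1/\mathrm{poly}$ and $\mathrm{poly}$. Put
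$$\epsilon=\frac\varepsilon{2k},\qquad a=\Big(\frac{\sqrt\epsilon}{skd}\Big)^{2/5}.$$

**Algorithm 1.** Start with $V$ empty. Run the following phase repeatedly, and stop and broadcast $V$ as soon as it has $k$ columns.

1. The machines project their rows onto $V^\perp$. Using Lemma 10, find $\lambda$ such that the projected covariance has norm in $[\lambda/1.1,\lambda]$. Let $M$ be that covariance divided by $\lambda$, and put $\epsilon'=\epsilon/\lambda$.
2. Prepare the phase as follows.
   - (i) If $\lambda\ge1/k$, sample $F$ and compute the matrices $F^TE^jF$, $j\le\tilde O(1)$, directly by products. Take $\delta=\min\{0.01,\epsilon'\}$.
   - (ii) If $100a\le\lambda<1/k$, use Lemma 11 with $\delta=a/\lambda$.
   - (iii) Otherwise, build no preconditioner.
3. Estimate the top eigenvalue $\nu$ of $M$ on $V^\perp$ from below, within a factor $1.1$. End the phase if the estimate is below $0.6$.
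4. Find a unit $v\perp V$ with $v^TMv\ge\nu-\epsilon'$. Use Lemma 12 in cases (i) and (ii), and Lemma 10 in case (iii). Append $v$ to $V$ and return to step 3.

**Proof** (of the upper bound in Theorem 2) *Correctness.* By interlacing, the $j$-th vector has Rayleigh quotient at least the $j$-th largest eigenvalue of $A^TA$, minus $\epsilon$. The total loss is at most $k\epsilon\le\varepsilon\,\mathrm{OPT}$. Each phase reduces $\lambda$ by a constant factor. So there are logarithmically many phases, and a union bound controls all failures.

*Communication cost.* The projected covariance has trace at most $k\lambda+\mathrm{OPT}$, so we may take $R_0\le k+1/\lambda$. Step 2 therefore costs $\tilde O(skd)$ in case (i) and $\tilde O(s+a^{-2})$ in case (ii). In all three cases, each vector takes $\tilde O(1+\sqrt{a/\epsilon})$ products. The total is
$$\tilde O\big(skd+a^{-2}+skd\sqrt{a/\epsilon}\big)=\tilde O\big(skd+(skd)^{4/5}(k/\varepsilon)^{2/5}\big).$$
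Alternatively, collecting the local covariances and broadcasting their sum costs $\tilde O(sd^2)$. ■

## 5. Bit Complexity for Communication Costs

**Inputs of low rank.** We follow Huang et al. (2021, Section 4). A matrix $C$ of rank at most $4k$ has its covariance determined by a row basis $P$ chosen from $C$ together with $PC^TCP^T$. This description takes $O(kd)$ words. If every local matrix has rank at most $4k$, the coordinator learns $A^TA$ in this way. If also $\mathrm{rank}(A)\le4k$, it broadcasts such a description of $A^TA$, and the problem is solved exactly.

**Inputs of higher rank.** An integer matrix of rank $p$ with entries bounded by $u$ satisfies $\sigma_j^2\ge(ndu^2)^{-j/(p-j)}$, where $\sigma_j$ is its $j$-th largest singular value (Clarkson and Woodruff, 2009, Lemma 4.1). For $p>4k$ this gives $\sigma_{k+1}\ge1/\mathrm{poly}$. Frequent Directions finds a 2-approximate subspace with $O(skd)$ words (Huang et al., 2021, Lemma 3 and Theorem 7). Evaluating its residual gives the normalization of Section 4.2.

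**Rounding.** We round every message to polylogarithmically many bits, and truncate convergent series at the same accuracy.

- Neumann series, Richardson iteration and iterative refinement are contractions in polynomially conditioned norms.
- The estimator in Lemma 11 has quasipolynomially many terms, each with logarithmically many factors.
- In the recurrence for the Chebyshev polynomial $\mathsf T_q$, an error is propagated by a second-kind polynomial of degree below $q$. Errors of size $\zeta$ therefore contribute at most $q^2\zeta$ on eigenvalues in $[-1,1]$, and at most $q^2\mathsf T_q(x)\zeta$ at an eigenvalue $x>1$.

These routines are nested to constant depth, so their errors can be made smaller than any prescribed $1/\mathrm{poly}$. Errors do not accumulate over the $k$ vectors: the coordinator keeps $V$ exactly orthonormal, and each step is analyzed for whichever $V$ it holds. In Section 3, the threshold $3\tau_1/4$ leaves room for these errors.

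**Proof** (of Lemma 10) Take a random unit vector $x$. Its top eigencomponent is at least $1/\mathrm{poly}$ with probability $1-1/\mathrm{poly}$. For a guess $b$, compute $\mathsf T_i(2S/b-I)x$ for $i\le\tilde O(\gamma^{-1/2})$. Stop and call $b$ *low* if the norm exceeds a large polynomial threshold.

Every $b\le(1-\gamma/2)\|S\|$ is low, and no $b\ge\|S\|$ is low. By the error bounds above, this remains true with rounding. Binary search on a geometric grid of ratio $1+\gamma/3$ finds a low $b$ whose successor is not low, so $b\ge(1-\gamma)\|S\|$. The last iterate for this $b$ has norm $O(1)$ on eigenvalues at most $b$. Normalize it. ■

## 6. Conclusion

In the row-partition coordinator model with unrestricted rounds and $k\le d/2$, we have determined the randomized communication complexity of PCA up to polylogarithmic factors. Accuracy adds essentially no cost once $skd\ge k^2/\varepsilon^2$. Below that threshold, the cost exceeds $skd$ by the factor $(k/(sd\varepsilon^2))^{1/5}$, until it reaches $sd^2$.

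The exact logarithmic factors remain open, as does the trade-off between communication and rounds. Our lower bound carries over to the arbitrary partition model, but our algorithm relies on sampling rows, so the complexity there may be larger.

## Appendix A. Proof of Lemma 5

Let $q=\lfloor\beta m/r\rfloor$ and $p=qr$, so that $\beta m/2\le p\le\beta m$. Draw copies $\mathbf R=(R_1,\dots,R_q)$ of $R$ that are conditionally independent given $(X,W)$. Let $\mathbf Y\in\mathbb R^{m\times p}$ be the corresponding copies of $Y$, side by side. Conditional independence gives
$$\mathsf D(X\mid\mathbf R,W)\le\mathsf D(X\mid W)+qI(X;R\mid W),\qquad\mathsf D(\mathbf Y)\le q\,\mathsf D(Y\mid X,W).$$
Put $P=\mathbf Y(\mathbf Y^T\mathbf Y)^{-1/2}$. By subadditivity and a change of variables,
$$q\,h(X^TY\mid R,W)\ge h(X^T\mathbf Y\mid\mathbf R,W)=h(X^TP\mid\mathbf R,W)+\tfrac r2\,\mathbb E\log\det(\mathbf Y^T\mathbf Y).$$
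Since $P$ is orthonormal, data processing and (1) bound the first term on the right from below by
$$\tfrac{pr}2\log(2\pi e)-\beta pr-\tfrac2\beta\,\mathsf D(X\mid\mathbf R,W).$$

Under the Gaussian law, $\det(\mathbf Y^T\mathbf Y)$ is a product of $p$ independent $\chi^2_u$ variables with $u>m-p$. Each satisfies
$$\mathbb E(\chi_u^2)^{-p}=\prod_{i=1}^p(u-2i)^{-1}\le(m-3p)^{-p}.$$
Donsker–Varadhan with $f=-p\log\det(\mathbf Y^T\mathbf Y)$ gives
$$\mathbb E\log\det(\mathbf Y^T\mathbf Y)\ge p\log(m-3p)-\mathsf D(Y\mid X,W)/r.$$

Combine these bounds and divide by $q$. This shows that $h(X^TY/\sqrt m\mid R,W)$ is at least $\frac{r^2}2\log(2\pi e)$ minus the error stated in the lemma. By (1) and the density hypothesis, the antisymmetric part has entropy at most $\frac{r^2-N}2\log(2\pi e)+O(\beta N)$. Subtracting it proves the lemma. ■

## Appendix B. Proof of Lemma 6

The lemma is an entropy form of the sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976). We obtain it by the duality described by Carlen and Cordero-Erausquin (2009).

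Let $1/p=1-\beta/g$ and $1/u=1-\beta$. With $A_p^2=p^{1/p}/p'^{1/p'}$, where $p'$ is the conjugate exponent, Young's inequality states that
$$\|f_1*\cdots*f_g\|_u\le(A_p^g/A_u)^N\prod_a\|f_a\|_p.$$
The function $\psi(x)=-(1-x)\log(1-x)$ lies in $[x-x^2,x]$. Hence
$$2\log(A_p^g/A_u)=g\psi(\beta/g)-\psi(\beta)-\beta\log g\le\beta^2-\beta\log g.$$

Let $\phi_a$ be the density of $U^a$, and $\phi$ that of $S=\sum_aU^a$. The inequalities of Hölder and Young give
$$\int\phi\Big(\sum_ax_a\Big)^\beta\prod_a\phi_a(x_a)^{1/p}\,dx\le(A_p^g/A_u)^N.$$
Jensen's inequality under the joint law of the $U^a$ now yields
$$-\beta h(S)+\frac\beta g\sum_ah(U^a)-\mathrm{TC}\le\frac N2(\beta^2-\beta\log g).$$
Divide by $\beta$ and use $h(S/\sqrt g)=h(S)-\frac N2\log g$. ■
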